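\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Cut-And-Choose Redistricting Mechanism That Is\\ Exactly Proportional in Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a redistricting mechanism for any number of parties and any set of legal maps. It is assumed that everyone votes, that each party has a supporter, and that the parties, though not the designer, know the voters' preferences. One party proposes a lottery over a few maps, and the others choose whether to contest it. Each district is decided from its own votes, by a rule fixed before the election. In every subgame-perfect equilibrium, each party wins exactly its proportional number of seats in expectation, and always wins that number rounded up or down. Subject to this, and to every winner having a vote in its district, the expected number of winners who trail an opponent is as small as possible. If all equal-population maps are legal and each party is entitled to at least half a seat, every equilibrium is an ordinary plurality election. Variants handle uncertain votes under a common prior (in expectation only) and abstention (when all maps are legal and turnout is not very small).
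\end{abstract}

\section{Introduction}\label{SecIntro}

When a legislature is elected from single-member districts, its composition depends on the district lines as well as on the votes. A party that controls those lines can often take far more seats than its support warrants. One remedy, borrowed from fair division, is to have the parties produce the map by playing a game, designed so that none of them can profit from gerrymandering.

Tucker-Foltz \cite{TF} proposed such a game for two parties and $D$ districts. The cutter draws a map, and the chooser picks a threshold $m\in[\frac12,1)$. A party wins a district outright if its vote share there exceeds $m$, and the other districts are decided by coin flips. His main theorem says that, if every equal-population map is allowed, the chooser's expected seat share in equilibrium is its vote share rounded up to a multiple of $\frac1{2D}$. He also constructs equilibria with the ordinary threshold $m=\frac12$, and he lists four shortcomings as directions for research. The rounding favors the chooser, by up to half a seat. Other equilibria use higher thresholds and decide districts at random. Fairness depends on being able to draw unanimous districts, since without them the chooser can claim half of the seats however small it is. Finally, the model has no room for abstainers or third parties.

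This paper presents a cut-and-choose mechanism that addresses all four. As in \cite{TF}, the main results assume that everyone votes and that the parties know how. They hold for any number of parties, each with at least one supporter, and under arbitrary constraints on maps. In \emph{every} subgame-perfect equilibrium, expected seats are exactly proportional, and realized seats differ from this by less than one. Geography may make such a result impossible unless some district goes to a party that did not come first in it. Every equilibrium minimizes the expected number of these districts, and uses plurality rule alone whenever they can be avoided. The price is that the cutter proposes a lottery over a few maps, at most one per party, and that the election rule of \cite{TF} is changed. Section \ref{SecEquilibria} shows that some such change is necessary.

\subsection{Related literature}\label{SecLiterature}

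Earlier work follows two main approaches. The first keeps plurality elections and lets two parties compete over the map. Examples are the protocols of Landau, Reid, and Yershov \cite{LRY}, Pegden, Procaccia, and Yu \cite{PPY}, and Mixon and Villar \cite{MV}. De Silva et al.\ \cite{DGKO} compare the first of these with the \emph{geometric target}, the average of a party's best and worst seat counts. It comes within two seats when maps are unconstrained, but can be arbitrarily far off otherwise. Benad\`e, Procaccia, and Tucker-Foltz \cite{BPT} show in a continuous model that both parties can receive their geometric targets, rounded down, even if they disagree about the data. Bierbrauer and Polborn \cite{BP} design a game in which the winner of the popular vote can secure a majority of seats. No protocol of this kind can be proportional when plurality rule is far from proportional on every legal map.

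The second approach takes the map as given and changes the election. In Balinski's Fair Majority Voting \cite{Bal}, and in the rules by which Aybas, Celebi, and Dutt \cite{ACD} trade local against statewide representation, the winner of a district can depend on votes cast elsewhere. Amar's lottery voting \cite{Amar} draws a random ballot in each district. It is proportional in expectation, but elects trailing candidates even when this is unnecessary. Grimmett \cite{Gri} studies apportionment lotteries that are exact in expectation and always within rounding, which is the standard of fairness adopted here.

The closest work is \cite{TF}, which combines the two approaches. Its proof averages over all thresholds, and that average is lottery voting. This observation is the starting point below. Several other ingredients are also borrowed. Heitzig and Simmons \cite{HS} use a random ballot as the threat that supports an agreement. Announcements that can be challenged, and small fines, are standard in implementation theory \cite{MR,AM}, although here there is no money and no seat may be left empty. Lemma \ref{LemRound} is an instance of the rounding technique of Budish et al.\ \cite{BCKM}, applied, in the spirit of \cite{BPT}, to data on which the parties may disagree.

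\subsection{Outline of paper}

Section \ref{SecSetup} defines the model and the mechanism, states the main results, and works through an example. Section \ref{SecResults} proves these results and describes the equilibria. Section \ref{SecExtensions} treats uncertainty and abstention, and shows that abstention cannot be combined with arbitrary geography.

\section{Redistricting with Contestable Proposals}\label{SecSetup}

\subsection{Setting}\label{SecSetting}

A state has $N=Dn$ voters, where $D\ge2$. A \emph{map} partitions them into $D$ districts of $n$ voters each. Some nonempty set of maps is \emph{legal}. This set is arbitrary, so it may encode contiguity, compactness, or indivisible precincts. If all maps are legal, the state is \emph{geometry-free}.

There are $k\ge2$ parties, each maximizing its expected number of seats. Every voter votes for the party they support, and every party has at least one supporter. Preferences are common knowledge among the parties, but the rules of the mechanism may not depend on them. Party $i$ has a share $v_i$ of the votes, and its \emph{quota} is $q_i:=Dv_i$. Thus $q_i$ is a multiple of $\frac1n$ between $\frac1n$ and $D-\frac1n$. The \emph{tally} of a district is the vector $t=(t_1,\dots,t_k)$ of votes cast there.

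An \emph{outcome} is a legal map together with a winner for each district, who must have at least one vote in it. A district is an \emph{upset} if its winner has strictly fewer votes there than some other party. A lottery over outcomes is \emph{proportional} if each party $i$ wins $q_i$ seats in expectation and always wins $\lfloor q_i\rfloor$ or $\lceil q_i\rceil$. Section \ref{SecProof} shows that such lotteries exist. Let
$$c^*:=\text{the least expected number of upsets in any proportional lottery.}$$
This is the best that a planner who knew every voter's preference could do.

\subsection{Statement of main results}\label{SecStatement}

A \emph{scheme} consists of a legal map, a tie-breaking order for each district, and a possibly empty set of \emph{special} districts. Each special district has a named party and an integer threshold $\theta\ge1$, and the named party wins it upon receiving at least $\theta$ votes. In all other cases a district is decided by plurality.

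A \emph{proposal} lists at most $k$ schemes, with probabilities $p_j>0$ summing to $1$. It also declares a \emph{surplus} $r_{ij}$ for each party $i$ and scheme $j$, which is a claim that $i$ would win $q_i+r_{ij}$ seats under that scheme. Surpluses must be multiples of $\frac1n$ satisfying
$$|r_{ij}|<1,\qquad \sum_i r_{ij}=0,\qquad \sum_j p_jr_{ij}=0.$$
The \emph{cost} of a proposal is its expected number of special districts.

Disputes are settled by a second kind of election. Fix the constants
$$\delta:=\frac1{2kN},\qquad \varphi:=\frac{\delta}{2n}.$$
Given a scheme, let $z_{id}$ be the vote share of party $i$ in district $d$. Let $w_{id}$ be $1$ if the scheme awards $d$ to $i$, and $0$ otherwise. In a \emph{raffle with tilt $\tau$}, where $|\tau|\le\delta$, party $i$ wins $d$ with probability
$$z_{id}+\tau(z_{id}-w_{id}).$$
A raffle may include \emph{payments}. When one party pays an amount $y$ to another, the recipient names a district before the vote. If the payer gets at least one vote there, then $y$ of its probability of winning that district passes to the recipient, and the payment is \emph{collected}. A negative payment is a payment in the opposite direction. Recipients name their districts in turn, and then each party in turn files a forecast of the tallies. Forecasts serve only to correlate the draws in different districts, as in Lemma \ref{LemRound} below. They do not affect expected utilities.

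The mechanism has four steps.
\begin{enumerate}
\item Party 1 makes a proposal.
\item Party 2 may replace it with a proposal of strictly lower cost. If it does, a fair coin is tossed. On heads, the game ends with an untilted raffle on the first scheme of the new proposal, in which party 1 pays $\varphi/2$ to party 2. On tails, play continues.
\item The author of the standing proposal is the \emph{cutter}, and the other parties are \emph{choosers}. In numerical order, each chooser either accepts, or objects by naming a scheme $j$ and a tilt $\tau\in\{-\delta,\delta\}$. The first objection ends this step, and all choosers except the objector become \emph{bystanders}.
\item The election is held.
\begin{itemize}
\item[$\circ$] If everyone accepted, scheme $j$ is used with probability $p_j$.
\item[$\circ$] If party $i$ objected, a raffle is held with the scheme and tilt that it named. The cutter pays $\tau r_{ij}-\varphi$ to $i$, and pays $\delta D$ to each bystander.
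\end{itemize}
\end{enumerate}

The raffle probabilities are valid. The payments involving any one party total at most $\delta+\varphi+(k-2)\delta D\le k\delta D=\frac1{2n}$ in absolute value. A party with a vote in a district has probability at least $\frac1n-\delta\ge\frac1{2n}$ there before payments. A party without one has $z_{id}=w_{id}=0$ and pays nothing there. Also, a voter who switches to party $i$ raises its probability by at least $\frac{1-\delta}n-\delta-\frac1{2n}>0$, so a raffle gives nobody a reason to misvote.

Throughout, \emph{equilibrium} means subgame-perfect Nash equilibrium, with randomization allowed. The following hold in the setting of Section \ref{SecSetting}.

\begin{theorem}\label{ThmOrdinary}
An equilibrium exists. In every equilibrium, the proposal of party 1 stands and is accepted, and the expected numbers of special districts and of upsets both equal $c^*$. If the state is geometry-free and $v_i\ge\frac1{2D}$ for all $i$, then $c^*=0$, so every district is decided by plurality.
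\end{theorem}

\begin{theorem}\label{ThmFair}
In every equilibrium, each party $i$ wins exactly a $v_i$ fraction of the districts in expectation, and wins $\lfloor q_i\rfloor$ or $\lceil q_i\rceil$ districts with probability $1$.
\end{theorem}

Parties are also protected against opponents who collude or play irrationally.

\begin{theorem}\label{ThmSecure}
Each party $i\ne1$ has a strategy that, whatever the others do, wins at least $q_i$ seats in expectation and at least $\lfloor q_i\rfloor$ seats with probability $1$. The same holds for party 1 with $q_1-\frac1n$ in place of $q_1$.
\end{theorem}

\subsection{An example of the mechanism at work}\label{SecExample}

Suppose that $k=2$, $D=4$, and $n=100$, and that party 2 has 160 supporters, so $q_2=1.6$. There are three legal maps.
\begin{center}
\begin{tabular}{c|c|c|c}
Map & Votes for party 2 & Its seats under plurality & Its true surplus\\\hline
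$X$ & $40,\ 40,\ 40,\ 40$ & $0$ & $-1.6$\\
$Y$ & $70,\ 30,\ 30,\ 30$ & $1$ & $-0.6$\\
$Z$ & $55,\ 55,\ 25,\ 25$ & $2$ & $+0.4$
\end{tabular}
\end{center}
As the chooser in \cite{TF}, party 2 can set $m=0.8$, turn every district into a coin flip, and expect two seats. Because of rounding, it would expect two seats even if all maps were legal. Here, party 1 proposes $Y$ with probability $0.4$ and $Z$ with probability $0.6$, and declares the true surpluses. Accepting gives party 2 an expected $1.6$ seats. Objecting gives it only $1.6-\varphi$, since the payment $\tau r_{2j}$ cancels the tilt and leaves the fee $\varphi$.

Party 1 might instead propose $X$ with probability $0.2$ and $Z$ with probability $0.8$. The mean is right, but party 2 is sometimes shut out. The surplus declared for $X$ must exceed $-1$, so by objecting to $X$ with tilt $\delta$, party 2 gets more than $1.6+0.6\delta-\varphi>1.6$. The gain comes at the expense of party 1. Tucker-Foltz \cite{TF} warns that a cutter may exploit any incentive for the chooser to keep the ordinary election. The tilt prevents this: the smallest possible misstatement is $\frac1n$, and exposing it earns $\frac\delta n$, which is twice the fee.

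Finally, suppose $Z$ is illegal. Party 1 then uses $Y$, and with probability $0.6$ lowers the threshold for party 2 in a second district. If it used more special districts than this, party 2 would undercut it in step 2.

\section{A Characterization of All Equilibria}\label{SecResults}

\subsection{Proof of main results}\label{SecProof}

We begin by explaining how raffles are drawn, and then solve the game backward. The first lemma fixes a winner in advance for every possible tally of every district. It does so in such a way that any party whose forecast is right receives its expected number of seats, up to rounding.

\begin{lemma}\label{LemRound}
For each district $d$ and possible tally $t$, let $\pi(d,t)$ be a probability vector over the parties. Let party $i$ forecast the tally $t^{id}$ in district $d$, and put $x_i:=\sum_d\pi_i(d,t^{id})$. There is a random assignment of a party $W(d,t)$ to each pair $(d,t)$ such that $\Pr[W(d,t)=i]=\pi_i(d,t)$ for all $i,d,t$, and such that, with probability $1$,
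$$\lfloor x_i\rfloor\le\bigl|\{d: W(d,t^{id})=i\}\bigr|\le\lceil x_i\rceil\quad\text{for all }i.$$
\end{lemma}

\begin{proof}
Consider the polytope of nonnegative arrays $y$ with
$$\sum_i y_i(d,t)=1\ \text{ for all }(d,t),\qquad \lfloor x_i\rfloor\le\sum_d y_i(d,t^{id})\le\lceil x_i\rceil\ \text{ for all }i.$$
Each variable occurs in one sum of the first kind and at most one of the second. The matrix of these sums is therefore a submatrix of the incidence matrix of a bipartite graph, and is totally unimodular. By the Hoffman--Kruskal theorem \cite{HK}, a polytope defined by a totally unimodular matrix and integer bounds has integer vertices. The array $\pi$ lies in the polytope, so it is the mean of a random vertex. That vertex is the required assignment.
\end{proof}

Apply the lemma on any legal map, with $\pi_i(d,t)=t_i/n$ and every forecast correct. The result is a proportional lottery, so $c^*$ is well defined.

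Given a proposal, let $s_{ij}$ be the number of seats that party $i$ really wins under scheme $j$. Say that $i$ is \emph{misreported} if $s_{ij}\ne q_i+r_{ij}$ for some $j$, and that the proposal is \emph{accurate} if no party is misreported. A party can \emph{secure} an amount if it has a strategy giving at least that expected utility against all strategies of the others.

\begin{lemma}\label{LemChoose}
Consider the subgame starting at step 3, with party $a$ as the cutter.
\begin{enumerate}
\item[(a)] Each chooser $i$ can secure $q_i$, and can secure $q_i+\varphi$ if it is misreported.
\item[(b)] If the proposal is accurate, then in every equilibrium all choosers accept, and each party gets its quota in expectation.
\item[(c)] If the proposal is inaccurate, then in every equilibrium the cutter gets at most $q_a-\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
A recipient can always collect a payment, by naming a district that contains a supporter of the payer. Its choice of district has no other direct effect on expected utilities. By backward induction, every nonzero payment is collected in equilibrium.

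On any map, $\sum_d z_{id}=q_i$. So before payments, a raffle on scheme $j$ gives party $i$ an expected $q_i+\tau(q_i-s_{ij})$ seats. As $|q_i-s_{ij}|\le D-\frac1n$, a bystander that collects its payment expects at least $q_i+\frac\delta n=q_i+2\varphi$. An objector expects
$$q_i+\tau(q_i+r_{ij}-s_{ij})-\varphi \eqno(*)$$
if the payment between it and the cutter is collected. It expects more if it owes this payment and the cutter fails to collect.

If chooser $i$ is not misreported, let it accept. It then either becomes a bystander or expects $\sum_jp_j(q_i+r_{ij})=q_i$. If $i$ is misreported, the term in parentheses in $(*)$ is a nonzero multiple of $\frac1n$ for some $j$. Let $i$ object to that scheme, with a tilt of the same sign. It then expects at least $q_i+\frac\delta n-\varphi=q_i+\varphi$, unless an earlier objection has already made it a bystander. This proves (a).

If the proposal is accurate, $(*)$ equals $q_i-\varphi$ for every objection, whereas accepting secures $q_i$. This proves (b).

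For each $j$ we have $\sum_i(q_i+r_{ij}-s_{ij})=0$. An inaccurate proposal thus misreports at least two parties, one of which is a chooser. Utilities always sum to $D=\sum_iq_i$, so (c) follows from (a).
\end{proof}

\begin{proof}[Proof of Theorems \ref{ThmOrdinary} and \ref{ThmFair}]
We first show that the least cost of an accurate proposal is $c^*$. In such a proposal, the $s_{ij}$ are integers at distance less than $1$ from $q_i$, with mean $q_i$. Accepting it therefore produces a proportional lottery. Upsets occur only in special districts, so
$$c^*\le\text{expected number of upsets}\le\text{cost}. \eqno(**)$$
Conversely, $c^*$ is the value of a linear program with one nonnegative variable for each outcome in which every party has a rounded quota. Its $k$ equations say that party $i$ expects $q_i$ seats, and adding them shows that the variables sum to $1$. A basic optimal solution uses at most $k$ outcomes. Turn each into a scheme by putting each district's winner first in its tie-breaking order, and by making each upset a special district for its winner with $\theta=1$. Declaring the true surpluses gives an accurate proposal of cost $c^*$.

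Next consider step 2. By Lemma \ref{LemChoose}, party 2 gets at least $q_2$ by leaving the proposal alone. An accurate replacement gives it exactly $q_2+\frac\varphi4$, and gives party 1 exactly $q_1-\frac\varphi4$. An inaccurate replacement gives it at most
$$\tfrac12\left(q_2+\tfrac\varphi2\right)+\tfrac12(q_2-\varphi)=q_2-\tfrac\varphi4,$$
and so is never made. There are now three cases for the proposal in step 1.
\begin{itemize}
\item[$\circ$] It is accurate and costs $c^*$. Then no accurate replacement exists, so it stands and is accepted. Party 1 gets $q_1$.
\item[$\circ$] It is accurate and costs more than $c^*$. Leaving it alone gives party 2 exactly $q_2$, so party 2 makes an accurate replacement. Party 1 gets $q_1-\frac\varphi4$.
\item[$\circ$] It is inaccurate. Party 1 gets at most $q_1-\varphi$ if it stands, and $q_1-\frac\varphi4$ if it is replaced.
\end{itemize}
In every equilibrium, then, the first case occurs with probability $1$. The resulting lottery is proportional, which proves Theorem \ref{ThmFair}, and equality holds throughout $(**)$.

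For existence, note that each subgame following the decision of party 2 is a finite game of perfect information, and fix an equilibrium of each. Party 2 has a best move after every proposal, since inaccurate replacements are worse than not replacing and all accurate ones are equally good. Party 1 has a best move by the three cases above.

It remains to show that $c^*=0$ in a geometry-free state with all $v_i\ge\frac1{2D}$. Take a proportional lottery, and let $(s_1,\dots,s_k)$ be the seat totals in one of its outcomes. Party $i$ has $nq_i$ supporters, and we claim that $nq_i\ge s_i\lceil n/2\rceil$. If $s_i\le1$, this holds because $nq_i$ is an integer that is at least $n/2$. If $s_i\ge2$, then $q_i>s_i-1$ gives
$$nq_i\ge(s_i-1)n+1=s_i\,\frac{n+1}2+\frac{(s_i-2)(n-1)}2\ge s_i\left\lceil\frac n2\right\rceil.$$
So we may assign $s_i$ districts to each party $i$, place $\lceil n/2\rceil$ of its supporters in each, and fill the remaining places arbitrarily. This outcome has the same seat totals and no upsets. Doing so for every outcome of the lottery proves $c^*=0$.
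\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmSecure}]
Party 1 makes an accurate proposal in step 1, and party 2 never replaces. Any party, when it is a chooser, plays as in the proof of Lemma \ref{LemChoose}(a). In a raffle it collects what it is owed and files the true tallies as its forecast.

Fix a party $i$ that plays this way. If a proposal is accepted, then $i$ is not misreported in it. Each scheme thus gives $i$ at least $\lfloor q_i\rfloor$ seats, and the mean is $q_i$. In each raffle in which $i$ is an objector or a bystander, it expects at least $q_i$. In the raffle of step 2, party 1 expects at least $q_1-\frac\varphi2$ and every other party at least its quota. The only remaining case is that $i=1$ is the cutter and meets an objection. Its proposal is accurate, so the tilt costs it at most $\delta$, and payments cost it at most $\frac1{2n}$. It therefore expects at least $q_1-\frac1n$. In every raffle, Lemma \ref{LemRound} guarantees $i$ the floor of its expectation.
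\end{proof}

\subsection{Describing the equilibria}\label{SecEquilibria}

The proof shows that the proposals made in equilibrium are precisely the accurate ones of cost $c^*$. For two parties this cost has a closed form. Let $S$ be the set of seat totals that party 2 can have in outcomes without upsets, and let $f:=q_2-\lfloor q_2\rfloor$. Then
$$c^*=(1-f)\operatorname{dist}(\lfloor q_2\rfloor,S)+f\operatorname{dist}(\lceil q_2\rceil,S).$$
Indeed, proportionality forces the weights $1-f$ and $f$. Undoing an upset changes the seat total by one, which gives the lower bound. For the upper bound, start from the nearest total in $S$ and hand districts to the party $i$ that is short. This is possible because $i$ has supporters in at least $\lceil q_i\rceil$ districts of any map.

In particular, if $v_2<\frac1{2D}$ then $S=\{0\}$ and $c^*=q_2>0$. So the condition on shares in Theorem \ref{ThmOrdinary} is necessary for two parties.\footnote{The equilibrium with $m=\frac12$ in \cite[Theorem 1]{TF} tacitly needs this condition for the chooser. A chooser with a positive share below $\frac1{2D}$ wins nothing at $m=\frac12$, but expects at least half a seat at $m=\frac{n-1}n$.}

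Could the same results be obtained with the threshold elections of \cite{TF}, by changing only the bargaining that precedes them? They could not. Take two parties, $D=2$, $n=3$, and a single legal map. If party 2 has one supporter in each district, then any strategy profile that gives it its quota in expectation must sometimes select $m\ge\frac23$. Now suppose it has one supporter in the first district and two in the second. Every $m$ then gives each party one seat in expectation, so every strategy profile is an equilibrium. This includes the previous profile, which causes upsets with positive probability even though $c^*=0$.

\section{Extensions}\label{SecExtensions}

So far the votes have been perfectly predictable and turnout has been complete. Each assumption can be relaxed by modifying the mechanism.

\medskip
\textbf{Uncertain votes.}
Suppose the votes are drawn, after all moves have been made, from an arbitrary distribution that is common knowledge among the parties. Everyone votes, and each party has a voter who is certain to support it, so payments can still be collected. Let $q_i:=D\,\mathbb E[v_i]$. The results in this setting concern expectations only.

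A scheme now consists of a legal map and, for each district, any rule sending each tally to a party with at least one vote in that tally. For a lottery over schemes, let $\bar s_i$ be the expected number of seats of party $i$, and let $c$ be the expected number of upsets. Let $c^\circ$ be the least value of $c$ among lotteries with $\bar s=q$. An untilted raffle is one such lottery, and as before the minimum is attained with at most $k$ schemes. Letting winners depend on votes in other districts would not lower $c^\circ$. Any such rule can be replaced by its conditional distribution given the map and the district's own tally, without changing $\bar s$ or $c$.

The new difficulty is that a misstatement can be arbitrarily small, so a fixed fee could be exploited. Instead, the objector chooses a stake, and the fee is quadratic in that stake. The changes are as follows.
\begin{itemize}
\item[$\circ$] A proposal is a lottery over at most $k$ schemes, together with a declared cost $b\in[0,D]$. It declares no surpluses.
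\item[$\circ$] A replacement must declare a cost $b'<b$. The payment on heads is $\gamma(b-b')$, where $\gamma:=\delta/(4k^2)$.
\item[$\circ$] An objector names a stake $u\in(0,1]$ and complains about either seats or cost. Put $\tau:=\delta(1+u)/2$. A scheme is drawn from the proposal and a raffle is held on it. The objector pays $\delta u^2/2$ to the cutter, who pays $2\delta D$ to each bystander.
\item[$\circ$] After a complaint about seats, the raffle has tilt $\tau$. After a complaint about cost, it is untilted, and the objector pays the cutter a further $\tau b$. In return, wherever the scheme would have produced an upset, probability $\tau$ passes to the objector from the lowest-numbered other party with a vote there.
\end{itemize}
In an upset at least two parties have votes, so the last rule is well defined. A party loses at most $2k\delta D=\frac1n$ of probability in any district, and loses none where it has no votes. All probabilities are therefore valid.

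\begin{theorem}\label{ThmUncertain}
Suppose that everyone votes, that the parties share a common prior on the votes, and that each party has a certain supporter. For any number of parties and any set of legal maps, the modified mechanism has an equilibrium. In every equilibrium the proposal of party 1 stands and is accepted, each party $i$ expects exactly $q_i$ seats, and the expected number of upsets is $c^\circ$.
\end{theorem}

The proof needs to know that a party cannot save many upsets by being slightly unfair. The bound must not depend on the prior, which the designer does not know.

\begin{lemma}\label{LemRepair}
Every lottery over schemes satisfies $c^\circ\le c+(k-1)\sum_i\max(q_i-\bar s_i,0)$.
\end{lemma}

\begin{proof}
Give each triple $(j,d,t)$ the mass $\mu(j,d,t):=p_j\Pr[\text{district $d$ of scheme $j$ has tally $t$}]$. Say that the triple belongs to the party that scheme $j$ elects in $d$ on tally $t$. The triples belonging to $i$ have total mass $\bar s_i$. For parties $h\ne i$, define
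$$F_{ih}:=\sum_{(j,d,t)\text{ belonging to }i}\mu(j,d,t)\,\frac{t_h}n.$$
Regard $F$ as a flow between the $k$ parties. The sum of $\mu(j,d,t)\,t_i/n$ over all triples is $q_i$, so the net outflow from $i$ is $\bar s_i-q_i$. Decompose $F$ into cycles and simple paths leading from parties with positive net outflow to parties with negative net outflow, and discard the cycles. The remaining flow $F'\le F$ has the same net outflows. Each path has at most $k-1$ edges, so
$$\sum_{i\ne h}F'_{ih}\le(k-1)\sum_i\max(q_i-\bar s_i,0).$$
Now reassign each triple belonging to $i$ to party $h\ne i$ with probability $(t_h/n)F'_{ih}/F_{ih}$, read as $0$ if $F_{ih}=0$. Only parties with $t_h\ge1$ receive a triple, so this gives a lottery over schemes. It moves an expected mass $F'_{ih}$ from $i$ to $h$. Hence every party now expects its quota, and the expected number of upsets has risen by at most $\sum_{i\ne h}F'_{ih}$.
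\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUncertain}]
As before, payments are collected in equilibrium. A bystander $i$ expects at least $q_i-\delta D+2\delta D=q_i+\delta D$. Define the \emph{merit} $e$ of a complaint by party $i$ to be $q_i-\bar s_i$ for seats and $c-b$ for cost. The objector expects
$$q_i+\frac\delta2\bigl(e+ue-u^2\bigr).$$
If $e\le0$, this is less than $q_i$ for every stake. If $e>0$, it is maximized at $u=\min(e/2,1)$, where it exceeds $q_i+\delta e/2$. Each chooser can thus secure $q_i$, by accepting if $\bar s_i\ge q_i$ and objecting otherwise. A chooser with no complaint of positive merit strictly prefers to accept, and any other chooser has a best objection. Backward induction therefore gives an equilibrium of every subgame starting at step 3.

Define the \emph{error} of a proposal as
$$E:=\max(c-b,\ q_1-\bar s_1,\ \dots,\ q_k-\bar s_k),$$
which lies in $[0,D]$. If $E=0$, then $\bar s=q$ and all choosers accept. If $E>0$, we claim that some chooser $i$ can secure $q_i+\delta E/2$. When $E$ is the merit of a complaint available to a chooser, that chooser makes the complaint, unless it is already a bystander. Otherwise $E=q_a-\bar s_a$ for the cutter $a$. Some chooser then has $\bar s_i\ge q_i+E/(k-1)\ge q_i+\delta E/2$, and it simply accepts. This proves the claim. In every equilibrium of the subgame, the cutter therefore gets at most $q_a-\delta E/2$.

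At most $k-1$ parties have $\bar s_i<q_i$, so Lemma \ref{LemRepair} gives
$$c^\circ\le(b+E)+(k-1)^2E\le b+k^2E. \eqno(\dagger)$$
Call a proposal \emph{optimal} if $E=0$ and $b=c^\circ$. Optimal proposals exist, and they have $\bar s=q$ and $c=c^\circ$.

Suppose party 1 has declared $b$. By $(\dagger)$, a replacement with declared cost $b'$ and error $E'$ gives party 2 at most
$$q_2+\frac\gamma2(b-b')-\frac{\delta E'}4\ \le\ q_2+\frac\gamma2(b-c^\circ)-\frac{\delta E'}8.$$
If $b>c^\circ$, an optimal replacement gives exactly $q_2+\frac\gamma2(b-c^\circ)$. So party 2 has a best move, and it gets more than $q_2$. Parties $3,\dots,k$ can secure their quotas, so party 1 gets less than $q_1$.

If $b\le c^\circ$, every replacement has $b'<c^\circ$, and hence $E'>0$ by $(\dagger)$. Replacing then gives party 2 less than $q_2$, so it leaves the proposal alone. Party 1 gets less than $q_1$ if $E>0$, and exactly $q_1$ if $E=0$. In the latter case $(\dagger)$ forces $b=c^\circ$. Thus the best moves of party 1 are exactly the optimal proposals, and these stand and are accepted.
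\end{proof}

\textbf{Abstaining voters.}
Return to known preferences and the schemes of Section \ref{SecStatement}, but suppose that only $T$ of the $N$ residents vote. Districts still contain $n$ residents, and the designer does not know who abstains or how many do. Each party has at least one vote, $v_i$ is its share of the votes cast, and $q_i=Dv_i$. Proportional lotteries and $c^*$ are defined as before.

In a geometry-free state, the following variant can be used. Party 1 is always the cutter. It publishes a forecast of how each resident will act, together with a lottery over at most $k$ schemes. The lottery must be one that, if the forecast were right, would be proportional with the least possible cost. The designer can check this from the forecast alone. The choosers accept or object in turn, and if all accept, the lottery is used.

After an objection, a uniformly random map is drawn. Each district goes to the party named on a random ballot cast there, or to party 1 if there are none. This is adjusted by three kinds of payment, whose recipients name districts after seeing the map. The objector pays $\frac1{12N}$ to the cutter. The cutter pays $\eta:=\frac1{24kN}$ to each bystander. The cutter also pays $\frac1{2n}$ to the objector, but this can be collected only in a district whose tally differs from the forecast. No party pays more than $\frac1n$ in total, so the probabilities are valid.

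\begin{theorem}\label{ThmAbstain}
Suppose that the state is geometry-free, that preferences and abstentions are common knowledge, that each party has a vote, and that $T\ge D\ln(24kDN)$. Then this variant has an equilibrium, and every equilibrium yields a proportional lottery whose expected numbers of special districts and of upsets equal $c^*$. If all $q_i\ge2$, then $c^*=0$.
\end{theorem}

\begin{proof}
Let $\nu:=T/D\le n$. The hypothesis gives $\nu\ge\ln(192n)$, so $n\ge6$, and hence $\nu\ge6$.

We first check that a proportional lottery exists. Lemma \ref{LemRound}, with $\pi_i\equiv v_i$, gives random seat totals $s_i\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$ with mean $q_i$ and sum $D$. Party $i$ has $\nu q_i\ge q_i$ supporters, hence at least $s_i$, so one can be placed in each district that it is to win. If all $q_i\ge2$, then $s_i\lceil\nu/2\rceil\le\frac32q_i\cdot\frac23\nu=\nu q_i$. We can then give each district $\lfloor\nu\rfloor$ or $\lceil\nu\rceil$ voters, at least $\lceil\nu/2\rceil$ of whom support its winner. So in this case $c^*=0$.

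On the random map, the expected number of districts without ballots is at most $D(1-T/N)^n\le De^{-\nu}\le\eta$. By symmetry, all $T$ ballots are equally likely to be drawn. Before payments, each party therefore expects its quota to within $\eta$. In particular, a bystander that collects its payment expects at least its quota.

If the forecast is right, an objector $i$ gets at most $q_i+\eta-\frac1{12N}<q_i$ in equilibrium, while accepting secures $q_i$. So everyone accepts, and party 1 gets $q_1$.

Suppose the forecast is wrong. Then for some party $h$, the function
$$g(\rho):=\mathbf 1[\rho\text{ votes for }h]-\mathbf 1[\rho\text{ is forecast to vote for }h]$$
on residents is not identically zero. Fix a supporter $\rho_0$ of party 1. The district of $\rho_0$ also contains a uniformly random set $R$ of $n-1$ other residents. Its tally differs from the forecast whenever $g(\rho_0)+\sum_{\rho\in R}g(\rho)\ne0$. If $g$ is constant on the residents other than $\rho_0$, this always happens, because $n\ge3$. Otherwise, pick two of these residents with different values of $g$. Exchanging them pairs up the sets $R$ that contain exactly one of the two, and the sum is nonzero for at least one set in each pair. So the tally differs with probability at least
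$$\frac{(n-1)(N-n)}{(N-1)(N-2)}\ge\frac{(2n/3)(N/2)}{N^2}=\frac1{3D}.$$
By naming the district of $\rho_0$, an objector $i$ expects at least $q_i-\eta-\frac1{12N}+\frac1{6N}\ge q_i+\eta$. Thus every chooser can secure its quota, and party 2, which chooses first, can secure $q_2+\eta$. Party 1 gets at most $q_1-\eta$.

Every subgame after the move of party 1 is finite, so an equilibrium exists, and in every equilibrium the forecast is right. The least cost of a proportional lottery over at most $k$ schemes is $c^*$, exactly as in the proof of Theorem \ref{ThmOrdinary}, and $(**)$ completes the proof.
\end{proof}

Theorem \ref{ThmAbstain} cannot be extended to arbitrary sets of legal maps. Call a mechanism \emph{local} if it fills every seat and the winner of each district depends only on the parties' moves, on chance, and on the votes cast in that district. The mechanism of \cite{TF} and all those above are local.

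\begin{proposition}\label{PropImpossible}
Suppose there are two parties and one legal map, and that $D$ and $n\ge4$ are even. For every local mechanism there is an electorate, with turnout at least one half in every district and with votes for both parties, for which every equilibrium misses the quotas by at least $D/12$ seats in expectation.
\end{proposition}

\begin{proof}
In half of the districts let $n/2$ residents vote, in a fixed way that gives each party a vote. In the others let everyone vote, all for party 2 in the first electorate and all for party 1 in the second. The latter districts cast two thirds of the votes, so the quota of party 2 is larger by $2D/3$ in the first electorate.

Let $U$ and $U'$ be the expected utility of party 2 in the two electorates. By locality, $U\le U'+D/2$ at every strategy profile. Both games are constant-sum, so any equilibria $\sigma$ and $\sigma'$ of the two satisfy
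$$U(\sigma_1,\sigma_2)\le U(\sigma_1',\sigma_2)\le U'(\sigma_1',\sigma_2)+\frac D2\le U'(\sigma_1',\sigma_2')+\frac D2.$$
Their deviations from the quota therefore add up to at least $\frac{2D}3-\frac D2=\frac D6$. So the two electorates cannot both have an equilibrium that deviates by less than $D/12$.
\end{proof}

\textbf{Remaining limitations.}
The incentives that rule out objections and unnecessary upsets are small fractions of one vote's worth of a seat. The results about equilibria thus rely on exact optimization, including the ability to search the legal maps. Theorem \ref{ThmSecure} is more robust, since it assumes nothing about the opponents. Off the equilibrium path, a payment can give a party a small chance of winning a district in which it has no votes. It would be interesting to know whether this can be avoided, and whether similar results hold when parties have private information about the voters.

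\begin{thebibliography}{99}
\bibitem{AM}
Abreu, Dilip, and Hitoshi Matsushima. 1994. ``Exact Implementation.'' \textit{Journal of Economic Theory} 64 (1): 1--19.

\bibitem{Amar}
Amar, Akhil Reed. 1984. ``Choosing Representatives by Lottery Voting.'' \textit{Yale Law Journal} 93 (7): 1283--1308.

\bibitem{ACD}
Aybas, Yunus C., Oguzhan Celebi, and Surabhi Dutt. 2026. ``Representation in District-Based Elections.'' arXiv:2602.12910.

\bibitem{Bal}
Balinski, Michel L. 2008. ``Fair Majority Voting (or How to Eliminate Gerrymandering).'' \textit{The American Mathematical Monthly} 115 (2): 97--113.

\bibitem{BPT}
Benad\`e, Gerdus, Ariel D. Procaccia, and Jamie Tucker-Foltz. 2023. ``You Can Have Your Cake and Redistrict It Too.'' arXiv:2305.12079.

\bibitem{BP}
Bierbrauer, Felix J., and Mattias Polborn. 2024. ``Competitive Fair Redistricting.'' Working paper.

\bibitem{BCKM}
Budish, Eric, Yeon-Koo Che, Fuhito Kojima, and Paul Milgrom. 2013. ``Designing Random Allocation Mechanisms: Theory and Applications.'' \textit{American Economic Review} 103 (2): 585--623.

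\bibitem{DGKO}
De Silva, Jessica, Brady Gales, Bryson Kagy, and David Offner. 2018. ``An analysis of a fair division protocol for drawing legislative districts.'' arXiv:1811.05705.

\bibitem{Gri}
Grimmett, Geoffrey. 2004. ``Stochastic Apportionment.'' \textit{The American Mathematical Monthly} 111 (4): 299--307.

\bibitem{HS}
Heitzig, Jobst, and Forest W. Simmons. 2012. ``Some Chance for Consensus: Voting Methods for Which Consensus Is an Equilibrium.'' \textit{Social Choice and Welfare} 38 (1): 43--57.

\bibitem{HK}
Hoffman, Alan J., and Joseph B. Kruskal. 1956. ``Integral Boundary Points of Convex Polyhedra.'' In \textit{Linear Inequalities and Related Systems}, 223--46. Princeton, NJ: Princeton University Press.

\bibitem{LRY}
Landau, Z., O. Reid, and I. Yershov. 2009. ``A Fair Division Solution to the Problem of Redistricting.'' \textit{Social Choice and Welfare} 32 (3): 479--92.

\bibitem{MV}
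Mixon, Dustin G., and Soledad Villar. 2018. ``Utility Ghost: Gamified redistricting with partisan symmetry.'' arXiv:1812.07377.

\bibitem{MR}
Moore, John, and Rafael Repullo. 1988. ``Subgame Perfect Implementation.'' \textit{Econometrica} 56 (5): 1191--1220.

\bibitem{PPY}
Pegden, Wesley, Ariel D. Procaccia, and Dingli Yu. 2017. ``A partisan districting protocol with provably nonpartisan outcomes.'' arXiv:1710.08781.

\bibitem{TF}
Tucker-Foltz, Jamie. 2018. ``A Cut-And-Choose Mechanism to Prevent Gerrymandering.'' arXiv:1802.08351.
\end{thebibliography}
\end{document}
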